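# Loops, Contractions, and Sharp Bounds for Partition Functions of Bi-Stable Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partition function of a graphical model is hard to compute, and Belief Propagation (BP) is the standard way to estimate it. Chertkov, Chernyak and Maximov showed that, for bi-stable factors, the BP estimate does not decrease when an edge is contracted, that is, summed out exactly. In this manuscript we determine how much it increases. If the loop closed by the edge has weight $r$ in the loop series, the estimate is multiplied by at least

$$\psi(r)\doteq(1+\sqrt r)^{(1+\sqrt r)/2}\,(1-\sqrt r)^{(1-\sqrt r)/2}$$

and by at most $1+\sqrt r$. Both bounds are optimal for every $r$. The Bethe lower bound on the partition function likewise improves by a factor $\psi$ for each member of any family of node-disjoint cycles, and we construct models for which the improved bound is an equality. Since $\log\psi(r)=r/2+O(r^2)$, exactly half of the first-order correction from these cycles can be guaranteed. We also exhibit 4-regular monomer-dimer models on which the contraction scheme errs by an exponential factor until the contracted edges have linear treewidth.

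## I. Introduction

A graphical model (GM) writes a probability distribution as a product of local factors. Its normalization, the Partition Function $Z$, is #P-hard in general. The usual substitute is the variational BP, or Bethe, estimate $Z^{\rm(vbp)}$ [2]. Two theories relating these quantities concern us here.

Loop Calculus [3] expresses $Z/Z^{\rm(vbp)}$ as a finite sum $1+\sum_C r_C+\cdots$. Each cycle $C$ contributes an explicit weight $r_C$, and the other terms come from more complicated subgraphs. The terms are nonnegative for certain attractive models [4]. In general they have both signs, so a truncated sum is not a bound.

The theory of stable polynomials gives a bound, $Z\ge Z^{\rm(vbp)}$, with no correction terms. Gurvits [7] derived this inequality for permanents from a theorem of Schrijver [6]. Anari and Oveis Gharan [8] and Straszak and Vishnoi [9] extended it to stable factors. Ruozzi [5] proved its counterpart for attractive models by means of graph covers.

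Chertkov, Chernyak and Maximov [1] joined the two theories. They contract the edges of a bi-stable model one at a time and prove that the BP estimates form a nondecreasing sequence ending at $Z$. They propose this sequence as an approximation scheme, but their theorem does not give the size of its steps. Loop Calculus suggests that closing a loop of weight $r$ gains a factor $1+r$. We will see that the true gain can lie on either side of this value.

Quantitative results exist for matchings. Csikvári [10, 11] showed that short cycles improve the lower bounds for regular bipartite graphs. Anari and Rezaei [12] found the worst ratio $Z/Z^{\rm(vbp)}$ for permanents, and Dong and Jain [13] found its dependence on the girth. Anari [14] and Narang and Perkins [15] improved on the Bethe permanent by collecting gains from nearly isolated $2\times2$ blocks. We multiply gains over disjoint clusters at unchanged beliefs, as in [14]. For Ising models, Watanabe [16] splits the Bethe error into edge contributions. To our knowledge, no bound on the gain in terms of the loop weight was known for general stable factors.

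### A. Contributions of this manuscript

- We find functions of the two eigenvalues of a transfer matrix that obey the same curvature bounds as stable polynomials. Two of them enclose the trace, and the Bethe optimization can be solved exactly for both. (Sections IV and V.)
- We prove that one contraction gains a factor between $\psi(r)$ and $1+\sqrt r$, and that $Z\ge Z^{\rm(vbp)}\prod_C\psi(r_C)$ for node-disjoint cycles. The bounds do not depend on the degrees or on the size of the graph. (Section VI.)
- We construct models showing that none of these three inequalities can be improved. (Section VII.)
- We prove an exponential lower bound on the error of all contractions of sublinear treewidth. (Section VIII.)

Sections II and III fix the terminology, and Section IX discusses what remains open.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite multi-graph, with self-edges allowed. The two ends of an edge $\alpha$ carry variables $x_\alpha$ and $\bar x_\alpha$, and $\mathcal E_d$ is the set of all ends. An edge is *normal* if its ends lie at different nodes. We write $\mathbb H$ for the open upper half-plane and $H(\beta)\doteq-\beta\log\beta-(1-\beta)\log(1-\beta)$.

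**Definition II.1 (Bi-stable Multi-GM).** A Multi-GM assigns to each node $a$ a nonzero multi-affine polynomial $h_a$, with nonnegative coefficients, in the variables of the ends at $a$. We identify the model with $h\doteq\prod_a h_a$. It is *soft* if all coefficients of all $h_a$ are positive. A real polynomial is *stable* if it has no zero with all variables in $\mathbb H$. It is *bi-stable* if it has no zero with the unbarred variables in $\mathbb H$ and the barred variables in $-\mathbb H$.

Given an edge $\alpha$, let $w$ collect the variables of the other edges. The *transfer matrix* $T=(T_{ij})_{i,j=0,1}$ is defined by

$$h=(1,x_\alpha)\,T(w)\,(1,\bar x_\alpha)^{\top}. \tag{1}$$

The *contraction* of $\alpha$ is $h/\alpha\doteq\operatorname{tr}T$. Contractions commute, and contracting all edges leaves the number $Z$.

Real $2\times2$ matrices of positive determinant act on $x_\alpha$ and $\bar x_\alpha$ by Möbius maps that preserve each half-plane. Hence multiplying $T$ by such matrices, on either side, preserves bi-stability.

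We also regard polynomials as functions of the logarithms $\theta\in\mathbb R^{\mathcal E_d}$ of their variables. A vector $\beta$ indexed by edges is identified with the vector that equals $\beta_\alpha$ at both ends of $\alpha$.

**Definition II.2 (Variational BP, in the form of [1, 9]).** For a function $\Phi$ of $\theta$, put

$$\mathcal B(\Phi)\doteq\sup_{\beta\in[0,1]^{\mathcal E}}\Big\{\inf_\theta\,[\Phi(\theta)-\beta\cdot\theta]-\sum_{\alpha}H(\beta_\alpha)\Big\}. \tag{2}$$

Then $\log Z^{\rm(vbp)}(h)\doteq\mathcal B(\log h)$. Note that $\mathcal B$ is monotone in $\Phi$.

**Definition II.3 (BP gauge).** A positive vector $x=e^\theta$ is a *BP gauge* of a differentiable function $\Phi$ if

$$\frac{\partial\Phi}{\partial\theta_j}=\frac{x_\alpha\bar x_\alpha}{1+x_\alpha\bar x_\alpha}\doteq\beta^0_\alpha\qquad\text{for both ends } j \text{ of every edge }\alpha. \tag{3}$$

Its *value* is $z\doteq e^{\Phi(\theta)}/\prod_\alpha(1+x_\alpha\bar x_\alpha)$. A BP gauge of a model $h$ is a BP gauge of $\log h$.

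Every soft model has a BP gauge [1, Corollary III.5], and contraction preserves softness. Our starting point is the following theorem, whose proof does not use softness.

**Theorem II.4 (Monotonicity [1, Theorem VII.2]; see also [8]).** If $h$ is a bi-stable model, then $h/\alpha$ is bi-stable or zero, and $Z^{\rm(vbp)}(h)\le Z^{\rm(vbp)}(h/\alpha)$. In particular, $Z^{\rm(vbp)}(h)\le Z$.

**Lemma II.5 (Known properties of stable polynomials).**

(a) Limits of stable polynomials of bounded degree, and their specializations at real values, are stable or zero [17].

(b) A multi-affine stable polynomial $p$ satisfies $p\,\partial_j\partial_kp\le\partial_jp\,\partial_kp$ at all real points [18].

(c) The operator $1-\partial_x\partial_y$ maps a stable polynomial to a stable polynomial or to zero [19].

(d) A multi-affine stable polynomial with nonnegative coefficients arises from a *homogeneous* polynomial with the same properties by setting some additional variables equal to 1 [20, Theorem 4.2].

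## III. Transfer Matrices and Loop Weights

Let $h$ be bi-stable. Changing the signs of the barred variables and applying Lemma II.5(b) to the two ends of $\alpha$ gives

$$\det T(w)\ge0\qquad\text{for all real }w. \tag{4}$$

For positive $w$ the entries of $T$ are nonnegative, so its eigenvalues satisfy $\lambda_1\ge\lambda_2\ge0$. We put $r\doteq\lambda_2/\lambda_1$ and denote the value of $r$ at a BP gauge by $r_\alpha$. The role of this ratio for a single loop goes back to Weiss [21]. For a normal edge, $T$ has rank one and $r_\alpha=0$.

**Lemma III.1 (BP selects the top eigenvalue).** Suppose that the bi-stable model $h$ has a BP gauge of value $z$. Then either no entry of $T$ is the zero polynomial, or $T=p\,I$ for a bi-stable polynomial $p$. In both cases the $w$-components of the gauge form a BP gauge of $\log\lambda_1$, of value $z$.

*Proof.* Eq. (3) for $\alpha$ says that $(1,x_\alpha)$ and $(1,\bar x_\alpha)^\top$ are left and right eigenvectors of $T$, with eigenvalue $h/(1+x_\alpha\bar x_\alpha)$. These vectors are positive, so the eigenvalue is $\lambda_1$.

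If $T_{01}T_{10}>0$ at the gauge, then all entries are positive by (4). Thus $\lambda_1$ is simple, and first-order perturbation theory gives $\nabla_w\log\lambda_1=\nabla_w\log h$.

Otherwise the eigenvector equations force $T=\lambda_1I$ at the gauge, so $T_{01}$ and $T_{10}$ are zero polynomials. As $x_\alpha$ and $-\bar x_\alpha$ range over $\mathbb H$, the product $x_\alpha\bar x_\alpha$ takes every non-real value. Bi-stability therefore makes the rational function $T_{00}/T_{11}$ real on a complex open set, hence constant, hence equal to 1. So $h=(1+x_\alpha\bar x_\alpha)p$ and $\lambda_1=p$. ∎

A *cycle* has distinct nodes and distinct edges. Lengths one and two are allowed. The loop series [3] assigns to a cycle $C$ the weight

$$r_C\doteq\frac{\prod_{a\in C}\operatorname{Cov}_a}{\prod_{\alpha\in C}\beta^0_\alpha(1-\beta^0_\alpha)},\qquad \operatorname{Cov}_a\doteq\frac{\partial^2\log h_a}{\partial\theta_j\,\partial\theta_k}, \tag{5}$$

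where $j,k$ are the two ends used by $C$ at $a$, and everything is evaluated at the BP gauge.

**Lemma III.2 (Shrinking a cycle; compare [1, Theorem VI.1]).** Contracting a normal edge of $C$ preserves the BP gauge on the other edges, its value, and $r_C$. If $C$ is a self-edge $\alpha$, then $r_C=r_\alpha$. Consequently $0\le r_C\le1$ in a bi-stable model.

*Proof.* Let the edge join nodes with $h_a=p_0+xp_1$ and $h_b=q_0+\bar xq_1$. Fix $x,\bar x$ at their gauge values and put $P\doteq p_1-\bar xp_0$ and $Q\doteq q_1-xq_0$. By (3), both vanish at the gauge. The merged node has the polynomial

$$p_0q_0+p_1q_1=\frac{h_ah_b+PQ}{1+x\bar x}.$$

Since $PQ$ vanishes to second order, the gauge and its value persist.

Let $j,k$ be the other ends used by $C$ at $a,b$. The merged node has covariance $\partial_{\theta_j}P\,\partial_{\theta_k}Q/(h_ah_b)$. We also have $xp_1/h_a-\beta^0=xP/((1+x\bar x)h_a)$, and similarly at $b$. So the merged covariance equals $\operatorname{Cov}_a\operatorname{Cov}_b/(\beta^0(1-\beta^0))$, and $r_C$ is unchanged.

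For a self-edge, $\operatorname{Cov}_a=x\bar x\det T/h^2$ and $h=\lambda_1(1+x\bar x)$. Hence $r_C=\det T/\lambda_1^2=r_\alpha$. ∎

## IV. Functions of the Eigenvalues

Contraction replaces $\lambda_1$ by $\operatorname{tr}T=\lambda_1(1+r)$. This moves the BP gauge, possibly far. We will compare $\lambda_1(1+r)$ with functions $\lambda_1\varphi(r)$ for which the gauge stays in place.

### A. Admissible profiles

A *profile* is a positive $C^1$ function $\varphi$ on $[0,1)$ made of finitely many smooth pieces. Each piece must extend smoothly past its endpoints other than 1. Second derivatives always refer to these pieces.

**Definition IV.1 (Admissibility).** Put $A\doteq\varphi-r\varphi'$ and $B\doteq\varphi'$. A profile is *admissible* if $A\ge B\ge0$ and, for $r>0$,

$$-\frac{A-B}{2r(1-r)}-\frac{AB}{r\varphi}\ \le\ \varphi''\ \le\ \frac{A-B}{2r(1-r)}. \tag{6}$$

**Lemma IV.2 (Curvature bounds).** Let $(1,x)T(w)(1,\bar x)^\top$ be multi-affine and bi-stable with nonnegative coefficients, and let no entry of $T$ be the zero polynomial. Let $\varphi$ be admissible. Put $\Phi\doteq\log(\lambda_1\varphi(r))$, $g\doteq\nabla_\theta\Phi$ and $D\doteq\operatorname{diag}\big(g_j(1-g_j)\big)$. Then

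$$0\preceq\nabla^2_\theta\Phi\preceq2D. \tag{7}$$

*Proof. Step 1: reduction to entrywise inequalities.* If $w_j$ is barred, substitute $1/w_j$ for it and multiply $T$ by $w_j$. This makes the variable unbarred and changes $\Phi$ to $\theta_j+\Phi|_{\theta_j\to-\theta_j}$, which does not affect (7). So assume that all $w_j$ are unbarred.

Now $yT_{00}+T_{01}+xyT_{10}+xT_{11}$ is stable. Since (7) passes to principal submatrices, Lemma II.5(d) lets us assume that this polynomial is homogeneous. Then $\operatorname{tr}T$ and $\det T$ are homogeneous of degrees $d$ and $2d$, for some $d$. Hence $\Phi(\theta+t\mathbf 1)=\Phi(\theta)+dt$, and the rows of $\nabla^2\Phi$ sum to zero.

Write $F\doteq\lambda_1\varphi(r)$, and use subscripts for derivatives in $w$ of the scalar functions below. It suffices to prove

$$FF_{jk}\le F_jF_k\quad(j\ne k),\qquad F_{jj}\le0. \tag{8}$$

Indeed, the first inequality makes $\nabla^2\Phi$ a weighted graph Laplacian, so it lies between zero and twice its diagonal. The second bounds that diagonal by $D$.

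*Step 2: first derivatives.* Fix a positive point $w^0$, and from now on let $r\in[0,1)$ be the eigenvalue ratio there. Conjugate $T$ by a constant matrix of positive determinant and divide by $\lambda_1(w^0)$, so that

$$T=\begin{pmatrix}u&a\\-b&v\end{pmatrix},\qquad (u,v,a,b)=(1,r,0,0)\ \text{ at }w^0.$$

The entries are still multi-affine, and $u-xb-ya-xyv$ is stable. Apply Lemma II.5(b) to the pairs $(x,w_j)$ and $(y,w_j)$ at $x=y=0$, $w=w^0$. This gives $b_j\ge0$ and $a_j\ge0$.

By (4), the quadratic

$$\det T(w^0+te_j)=r+t(v_j+ru_j)+t^2(u_jv_j+a_jb_j)$$

is nonnegative for all real $t$. With $\rho_j\doteq v_j-ru_j$, its discriminant gives $\rho_j^2\le4r\,a_jb_j$. Put $m_{jk}\doteq a_jb_k+a_kb_j\ge0$. By the arithmetic-geometric mean inequality,

$$2r\,m_{jk}\ge|\rho_j\rho_k|\qquad\text{for all }j,k. \tag{9}$$

*Step 3: second derivatives.* Evaluate $\varphi,\varphi'',A,B$ at $r$, and put $\kappa\doteq(A-B)/(1-r)\ge0$ and $p\doteq Au+Bv$. Up to terms cubic in $w-w^0$, we have $\lambda_1=u-ab/(1-r)$ and $\lambda_2=v+ab/(1-r)$. To the same order,

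$$F=p-\kappa\,ab+\tfrac12\varphi''\,(v-ru)^2.$$

Thus at $w^0$ we have $F=p=\varphi$, $F_j=p_j$, and

$$F_{jk}=p_{jk}+\varphi''\rho_j\rho_k-\kappa\,m_{jk}. \tag{10}$$

Every nonnegative combination of $u$ and $v$ is stable or zero. For positive coefficients, multiply $T$ by the corresponding diagonal matrix, apply $1-\partial_x\partial_y$, and set $x=y=0$. The remaining combinations are limits. Lemma II.5(b) therefore applies to $p$, $u$ and $v$.

Suppose that $\rho_j\rho_k\ge0$. Then $F_{jk}\le p_{jk}$. For $r>0$ this follows from (9), (10) and the upper bound in (6). For $r=0$ it holds because all $\rho_j$ vanish. Since $pp_{jk}\le p_jp_k$ and $p_{jj}=0$, this proves (8) in the present case, which includes $j=k$.

Suppose that $\rho_j\rho_k<0$, so that $r>0$. From $u_{jk}\le u_ju_k$ and $rv_{jk}\le v_jv_k$ we get

$$pp_{jk}-p_jp_k\le(A+Br)\Big(Au_ju_k+\frac{Bv_jv_k}{r}\Big)-p_jp_k=\frac{AB}{r}\rho_j\rho_k.$$

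Together with (9), (10) and the lower bound in (6), this yields

$$FF_{jk}-F_jF_k\le-\varphi\,|\rho_j\rho_k|\Big(\frac{AB}{r\varphi}+\varphi''+\frac{\kappa}{2r}\Big)\le0.\qquad∎$$

The lemma includes $\Phi=\log p$ for any multi-affine bi-stable $p$ with nonnegative coefficients: take all four entries of $T$ equal to $p$, and $\varphi\equiv\frac12$. In that case it is the familiar diagonal dominance of the covariance matrix of a strongly Rayleigh measure.

The joints of a profile cause no difficulty. The gradient $g$ is locally Lipschitz, and two Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree. So along any $C^1$ curve we have $\dot g=\nabla^2\Phi\,\dot\theta$ for almost all times, with the Hessian of a piece containing the current value of $r$. In particular, $\Phi$ is convex.

### B. The two extremal profiles

Turning either inequality in (6) into an equality produces the profiles we need.

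**Lemma IV.3 (Enclosing the trace).** For $0<c<1$ there are admissible profiles with $\varphi_-(r)\le1+r\le\varphi_+(r)$ on $[0,1)$ and

$$\varphi_-(c^2)=\psi(c^2),\qquad\varphi_+(c^2)=1+c,\qquad\varphi_\pm'(c^2)=0.$$

*Proof.* Write $s=\sqrt r$, and let $s_0\in(0,c)$ solve $2s_0/(1+s_0^2)=c$. Define

$$\varphi_+\doteq\begin{cases}1+c,&s\le c,\\[2pt] \dfrac{1-2cs+s^2}{1-c},&s\ge c,\end{cases}
\qquad
\varphi_-\doteq\begin{cases}1+r,&s\le s_0,\\[2pt] \dfrac{(1+s)^{1+c}(1-s)^{1-c}}{\psi(c^2)},&s_0\le s\le c,\\[6pt] \psi(c^2),&s\ge c.\end{cases}$$

Positive constants and $1+r$ clearly satisfy the conditions of Definition IV.1. On the second piece of $\varphi_+$,

$$B=\frac{s-c}{(1-c)s},\qquad A-B=\frac{c(1-r)}{(1-c)s},\qquad\varphi''=\frac{c}{2(1-c)s^3}.$$

So $A\ge B\ge0$, and the upper bound in (6) is an equality. On the middle piece of $\varphi_-$,

$$\frac A\varphi=\frac{1-cs}{1-r},\quad\frac B\varphi=\frac{c-s}{s(1-r)},\quad\frac{A-B}{\varphi}=\frac{2s-c(1+r)}{s(1-r)},\quad\frac{\varphi''}{\varphi}=-\frac{c(1-2cs+r)}{2s^3(1-r)^2}.$$

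So $A\ge B\ge0$. The lower bound in (6) is an equality, because $2s-c(1+r)+2(1-cs)(c-s)=c(1-2cs+r)$.

At $s=c$ both profiles are continuous and have $B=0$. At $s=s_0$, the identities $1\pm c=(1\pm s_0)^2/(1+s_0^2)$ show that the middle piece equals $1+s_0^2$. There $A=B$, which means $\varphi'=1$. Hence both profiles are $C^1$.

Finally, $(\varphi/(1+r))'=-(A-B)/(1+r)^2\le0$. The ratio $\varphi_-/(1+r)$ equals 1 at $r=0$, and $\varphi_+/(1+r)$ tends to 1 as $r\to1$. This gives the two enclosing inequalities. ∎

## V. From BP Gauge to Variational BP

**Lemma V.1 (The gauge solves the variational problem).** If a convex differentiable function $\Phi$ has a BP gauge of value $z$, then $\mathcal B(\Phi)\ge\log z$. For the functions of Lemma IV.2, $\mathcal B(\Phi)=\log z$.

*Proof.* Let the gauge be $e^{\theta^0}$, and let $d(\cdot\|\cdot)$ be the binary relative entropy. For a given $\beta$ put

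$$U(\theta)\doteq\Phi(\theta)-\beta\cdot\theta,\qquad K(\theta)\doteq\sum_{j\in\mathcal E_d}d\big(\beta_j\,\|\,g_j(\theta)\big).$$

We have $\beta_\alpha\log(x_\alpha\bar x_\alpha)+H(\beta_\alpha)=\log(1+x_\alpha\bar x_\alpha)-d(\beta_\alpha\|\beta^0_\alpha)$, and every edge has two ends. Therefore

$$U(\theta^0)-\tfrac12K(\theta^0)-\sum_\alpha H(\beta_\alpha)=\log z. \tag{11}$$

For $\beta=\beta^0$ we have $K(\theta^0)=0$, and $\theta^0$ minimizes $U$ by convexity. This proves the first claim.

For the second claim, it suffices by (11) to show that $\inf U\le U(\theta^0)-\frac12K(\theta^0)$ for every $\beta$. First let $\beta$ lie in the open cube, and assume that $\inf U>-\infty$. Starting from $\theta^0$, follow the locally Lipschitz vector field $\dot\theta=V\doteq D^{-1}(\beta-g)$. For almost all times,

$$\dot U=-V^\top DV,\qquad\dot K=-V^\top\nabla^2\Phi\,V.$$

By (7), both $K$ and $U-\frac12K$ are nonincreasing.

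Since $K$ is bounded, $g$ stays in a compact part of the open cube. Thus $V$ is bounded and the flow exists for all times. The function $V^\top DV\ge4|g-\beta|^2$ has a finite time integral, so $g\to\beta$ and $K\to0$ along a sequence of times. The required inequality follows.

For a boundary point $\beta$, apply the bound to $(1-t)\beta+t\beta^0$ and let $t\to0$. The limit is justified because the infimum in (2) is concave in $\beta$ and finite at $\beta^0$. ∎

Taking $\Phi=\log h$ shows that $Z^{\rm(vbp)}(h)=z$ at every BP gauge of a bi-stable model. For permanents this follows from Vontobel's convexity theorem [22].

## VI. The Gain of a Contraction

We set $\psi(1)=2$ by continuity. The expansion

$$\log\psi(r)=\sum_{k\ge1}\frac{r^k}{2k(2k-1)}$$

shows that $\psi(r)\ge e^{r/2}$.

**Theorem VI.1 (Sharp monotonicity).** Let $h$ be a bi-stable Multi-GM with a BP gauge, for instance a soft one. Then for every edge $\alpha$,

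$$\psi(r_\alpha)\ \le\ \frac{Z^{\rm(vbp)}(h/\alpha)}{Z^{\rm(vbp)}(h)}\ \le\ 1+\sqrt{r_\alpha}. \tag{12}$$

*Proof.* Let $z=Z^{\rm(vbp)}(h)$ be the value of the gauge, and suppose first that $0<r_\alpha<1$. By Lemma III.1, no entry of $T$ is the zero polynomial. Take the profiles of Lemma IV.3 with $c=\sqrt{r_\alpha}$, and put $\Phi_\pm\doteq\log(\lambda_1\varphi_\pm(r))$. Then

$$\Phi_-\le\log(h/\alpha)\le\Phi_+\quad\text{everywhere}.$$

Since $\varphi'_\pm(r_\alpha)=0$, Lemma III.1 shows that the $w$-components of the gauge form a BP gauge of $\Phi_\pm$, of value $z\,\varphi_\pm(r_\alpha)$. Lemma V.1 gives $\mathcal B(\Phi_\pm)=\log(z\,\varphi_\pm(r_\alpha))$. Monotonicity of $\mathcal B$ now yields (12).

If $r_\alpha=0$, then $r$ has a minimum at the gauge. If $r_\alpha=1$, then $T=pI$ and $r$ is constant. In both cases $\nabla r=0$ at the gauge, so it remains a BP gauge of $h/\alpha=\lambda_1(1+r)$. The ratio in (12) is then $1+r_\alpha$, which equals both bounds. ∎

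In particular, a step in the sequence of [1] is strict exactly when $r_\alpha>0$, and it never gains more than a factor 2.

**Theorem VI.2 (Loop-corrected lower bound).** Let $h$ be a bi-stable Multi-GM with a BP gauge, and let $C_1,\dots,C_m$ be node-disjoint cycles. Then

$$Z\ \ge\ Z^{\rm(vbp)}(h)\prod_{i=1}^m\psi(r_{C_i})\ \ge\ Z^{\rm(vbp)}(h)\exp\Big(\frac12\sum_{i=1}^m r_{C_i}\Big). \tag{13}$$

*Proof.* By Lemma III.2 we may assume that the cycles are self-edges at distinct nodes $a_1,\dots,a_m$. Let $T_i$ be the transfer matrix of $h_{a_i}$ for its self-edge. Contracting all $m$ self-edges gives a model $h'$ with

$$\log h'=\sum_i\log\operatorname{tr}T_i+\sum_{a\notin\{a_1,\dots,a_m\}}\log h_a.$$

Whenever $0<r_{C_i}<1$, replace $\log\operatorname{tr}T_i$ by the smaller function $\Phi_-$ built from $T_i$. The resulting function $\Phi\le\log h'$ is a sum of convex functions. As in the preceding proof, the remaining components of the gauge form a BP gauge of $\Phi$, of value $z\prod_i\psi(r_{C_i})$. Theorem II.4 gives $\log Z\ge\mathcal B(\log h')\ge\mathcal B(\Phi)$, and the first part of Lemma V.1 finishes the proof. ∎

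All the weights in (13) are computed from a single BP solution of the original model.

As an illustration, count perfect matchings in a $d$-regular bipartite graph on $2n$ nodes, with $d\ge2$. Here $h_a$ is the sum of the variables at $a$, and the variables on one side of the graph are barred. The constant gauge with $x\bar x=1/(d-1)$ solves (3), and (5) gives $r_C=(d-1)^{-|C|}$. Schrijver's bound therefore improves to

$$Z\ge\Big(\frac{(d-1)^{d-1}}{d^{d-2}}\Big)^n\prod_i\psi\big((d-1)^{-|C_i|}\big).$$

If the graph is vertex-transitive and has an $\ell$-cycle, averaging over automorphisms shows that a maximal disjoint family of $\ell$-cycles has at least $2n/\ell^2$ members. The gain in $\log Z$ per node is then at least $(d-1)^{-\ell}/(2\ell^2)$. The gain guaranteed by [10, Theorem 1.4] is below $(4d)^{-\ell}$.

## VII. Extremal Models

All our extremal models are built from the factor

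$$f_\tau(x,\bar x,y,\bar y)\doteq\tfrac12(1+x\bar x)(1+\tau y\bar y)+\sqrt\tau\,(x\bar y+y\bar x),\qquad\tau>0.$$

For $\tau=1$ these are the six-vertex weights of the F model at its transition point [23]. The factor is determinantal:

$$4\xi\eta\,f_1(x,1/\xi,y,1/\eta)=\det\begin{pmatrix}2x+y+\eta&y-\eta\\y-\eta&2\xi+y+\eta\end{pmatrix}.$$

For $x,\xi,y,\eta\in\mathbb H$ this matrix has positive definite imaginary part, so it is nonsingular. Hence $f_1$ is bi-stable, and so is $f_\tau$, by rescaling $y$ and $\bar y$. Contracting the pair $(x,\bar x)$ turns $f_\tau$ into $1+\tau y\bar y$.

### A. Necklaces

The *necklace* of length $L\ge1$ is a ring of $L$ nodes, each with one additional self-edge. Node $i\in\mathbb Z_L$ carries $f_\tau(x_i,\bar x_i,y_i,\bar y_{i-1})$.

**Theorem VII.1 (Both bounds in (12) are optimal).** Let $0<r<1$ and $\tau=(1-\sqrt r)/(1+\sqrt r)$. The self-edge $(x_i,\bar x_i)$ of the necklace has weight $r$. The factor $\Gamma_L$ gained by contracting it satisfies

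$$\Gamma_1=1+\sqrt r,\qquad\Gamma_2=1+r,\qquad\lim_{L\to\infty}\Gamma_L=\psi(r).$$

*Proof.* At $x=\bar x=1$ and $y=\bar y=\sqrt\tau$ we have $f_\tau=(1+\tau)^2$. Its logarithmic derivatives are $\frac12$ for $x,\bar x$ and $\tau/(1+\tau)$ for $y,\bar y$. So this is a BP gauge, and $Z^{\rm(vbp)}=((1+\tau)/2)^L$. The transfer matrix of a node has diagonal entries $(1+\tau^2)/2$ and off-diagonal entries $\tau$. Its eigenvalue ratio is $((1-\tau)/(1+\tau))^2=r$.

For $L=1$ the contracted model is $1+\tau y\bar y$, and (2) gives $Z^{\rm(vbp)}=\sup_\beta\tau^\beta=1$. Hence $\Gamma_1=2/(1+\tau)=1+\sqrt r$.

Let $L\ge2$. Multiplying the two variables of an edge by reciprocal constants does not change (2). We have

$$f_\tau(x,\bar x,ty,\bar y)=f_{t\tau}(x/\sqrt t,\sqrt t\,\bar x,y,\bar y),$$

and similarly for $\bar y$. So the parameters $\tau$ of the nodes can be redistributed in any way that preserves their product.

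Give the contracted node the parameter 1, and give the others $\tau'\doteq\tau^{L/(L-1)}$. Then $x=\bar x=1$, $y=\bar y=\sqrt{\tau'}$ is a BP gauge of value $((1+\tau')/2)^{L-1}$. Thus

$$\Gamma_L=\frac{2\,\big(1+\tau^{L/(L-1)}\big)^{L-1}}{(1+\tau)^L}.$$

This equals $1+r$ for $L=2$ and tends to $2\tau^{\tau/(1+\tau)}/(1+\tau)=\psi(r)$. ∎

### B. Stars

Let $0<k<m$. The *star* has a central node carrying the elementary symmetric polynomial $e_k(\bar y_1,\dots,\bar y_m)$, and $m$ leaves carrying $f_1(x_i,\bar x_i,y_i,1)$. It is bi-stable, because $e_k$ is homogeneous and stable [17]. Its only cycles are the $m$ self-edges.

**Theorem VII.2 (The bound (13) is attained).** In the star, every self-edge has weight $r=(1-2k/m)^2$, and $Z=Z^{\rm(vbp)}\,\psi(r)^m$.

*Proof.* Each leaf contracts to $1+y_i$, so $Z=\binom mk$. Put $t\doteq k/(m-k)$ and

$$(x_i,\bar x_i,y_i,\bar y_i)=(t,\,1/t,\,t^2,\,1/t).$$

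Each leaf then equals $(1+t)^2$, with logarithmic derivatives $\frac12$, $\frac12$ and $t/(1+t)=k/m$. By symmetry, the logarithmic derivatives of the center are also $k/m$. So this is a BP gauge, and

$$Z^{\rm(vbp)}=\binom mk\,t^{-k}\Big(\frac{1+t}{2}\Big)^m.$$

The transfer matrix of a leaf has eigenvalues $(1\pm t)^2/2$, whose ratio is $r$. Finally, $2t^{k/m}/(1+t)=\psi(r)$. ∎

These values of $r$ are dense in $[0,1]$. Hence $\psi$ is the largest continuous function for which the first inequality in (13) holds. In particular, the estimate $Z^{\rm(vbp)}\prod_C(1+r_C)$ can exceed $Z$ by an exponential factor, even when all cycles of the graph are disjoint.

### C. Softening

Our examples have vanishing coefficients, whereas [1] works with soft models. Restricting to soft models does not permit better continuous bounds.

For an edge $\alpha$, form $\Pi\doteq(1,\bar x_\alpha)^\top(1,x_\alpha)/(1+x_\alpha\bar x_\alpha)$ at the gauge, and put $N\doteq(1-\epsilon)I+\epsilon\Pi$. Replace $T$ by $NTN$, for each edge in turn. Since $N$ has positive entries and positive determinant, the result is a soft bi-stable model on the same graph. It has the same BP gauge and the same value $z$, and each $r_\alpha$ is multiplied by $(1-\epsilon)^2$.

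As $\epsilon\to0$, all the ratios above converge to their original values, because $Z^{\rm(vbp)}$ is continuous in the coefficients. It is upper semicontinuous because (2) is a supremum, over a compact set, of infima of continuous functions. It is lower semicontinuous because $h_\epsilon\to h$ implies $h_\epsilon\ge(1-o(1))h$ coefficientwise.

## VIII. Error of Contractions of Small Treewidth

Summing out a set $S$ of edges by the usual elimination costs time exponential in the treewidth of the subgraph $S$. Theorem VI.1 shows that small treewidth is not enough, even for the monomer-dimer model, which is the main example in [1]. In this model $h_a$ is 1 plus the sum of the variables at $a$, and $Z$ counts matchings.

**Theorem VIII.1 (Linear treewidth is necessary).** There are constants $\gamma,\delta>0$ and arbitrarily large 4-regular bipartite graphs on $2n$ nodes with the following property. If $h$ is the monomer-dimer model and $S$ is any edge set of treewidth at most $\delta n$, then

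$$Z^{\rm(vbp)}(h/S)\le e^{-\gamma n}Z.$$

*Proof.* We first show that closing a square gains a constant factor in any bipartite graph of degree 4. Let $R$ be a set of contracted edges. Let $\mu_a$ be 1 plus the sum of the uncontracted variables at $a$. For a node set $X$, let $M_X$ be the sum, over matchings in $R$ that avoid $X$, of the product of $\mu_a$ over the uncovered nodes outside $X$. Then $h/R=M_\emptyset$.

For $a\notin X$ we have $M_X=\mu_aM_{X+a}+\sum_bM_{X+a+b}$, where $b\notin X$ runs over the $R$-neighbors of $a$. When all variables lie in $[0,1]$, this gives

$$M_{X+a}\le M_X\le5M_{X+a}. \tag{14}$$

If the end $x_\alpha$ lies at $a$, then (3) reads $\bar x_\alpha=(M_a/M_\emptyset)|_{x_\alpha=0}$, and similarly for barred ends. By (14) and Brouwer's theorem, $h/R$ has a BP gauge with all components in $[\frac15,1]$.

Let $\alpha=ab$ be uncontracted, and set its two variables to zero in the quantities $M_X$. The Heilmann–Lieb identity [24], which follows from the recursion above by induction, gives

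$$\det T=M_\emptyset M_{a+b}-M_aM_b=\sum_P(-1)^{|P|}M_P^2.$$

Here $P$ runs over the paths in $R$ from $a$ to $b$, and $|P|$ counts nodes. Each $|P|$ is even, since the graph is bipartite. If $R$ contains such a path with three edges, then $\det T\ge5^{-8}M_\emptyset^2$, while $\lambda_1\le\operatorname{tr}T\le2M_\emptyset$. Hence $r_\alpha\ge5^{-8}/4$. By Theorem VI.1, contracting $\alpha$ gains a factor of at least $\exp(5^{-8}/8)$.

Now take a 3-regular bipartite expander on $n$ nodes [25], in which every set of $s\le n/2$ nodes has at least $\eta s$ outgoing edges, for a constant $0<\eta\le3$. Our graph consists of two copies of it, with corresponding nodes joined by an edge.

Put $\delta\doteq\eta/13$, let $n$ be large, and let $S_1$ be the part of $S$ in the first copy. By the separator property of treewidth [26], deleting some set $W$ of at most $\delta n+1\le\eta n/12$ nodes splits $S_1$ into components of at most $n/2$ nodes. Sum the outgoing expander edges of these components, and discard the edges that touch $W$. It follows that at least

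$$\tfrac12\big(\eta(n-|W|)-3|W|\big)\ge\eta n/4$$

edges of the first copy lie outside $S$.

Starting from $h/S$, contract all remaining edges outside the first copy. By Theorem II.4 this does not lower the estimate. Each edge still left then closes a square, and contracting all of them yields $Z$. The claim follows with $\gamma=5^{-8}\eta/32$. ∎

These models do admit a deterministic fully polynomial approximation scheme [27]. The obstruction therefore belongs to the contraction method.

## IX. Discussion and Path Forward

We have determined the extreme values of a step in the contraction sequence of [1], given the weight of the loop that the step closes. The two extremes correspond to equality in the two halves of (6), and a single six-vertex factor realizes both. We end with one further limitation and two open questions.

- **Graph covers.** The authors of [1] ask for a common explanation of the lower bounds for bi-stable and attractive models. The latter bound rests on the inequality $Z(\tilde{\mathcal G})\le Z^k$ for $k$-fold covers [5]. This also holds for two-fold covers of bipartite matching models [11], but it fails for bi-stable models.

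  The necklace with $\tau=1$ has $Z=2$. Consider the two-fold cover in which exactly the edges $(x_i,\bar x_i)$ change sheets. Its transfer matrix along the ring is $\frac12$ on the states $00$ and $11$, and $\left(\begin{smallmatrix}1/2&1\\1&1/2\end{smallmatrix}\right)$ on the states $01,10$. The Partition Function of the cover is therefore $(3/2)^L+(-1/2)^L+2^{1-L}$, which is exponentially larger than $Z^2=4$.

- **Overlapping cycles.** Theorem VI.2 requires node-disjoint cycles. Overlapping cycles can be handled by iterating Theorem VI.1, as in Section VIII, but the weights must then be recomputed after each step. We do not know the best bound in terms of the original weights of all cycles.

- **Permanents.** The function $\psi$ is optimal for bi-stable models, and already for determinantal ones. We do not claim that it is optimal for matchings, where a larger function may be valid.
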